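# Connectivity Patterns and the Complexity of Counting Edge-Induced Vertex-Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by network reliability, we study how a few failures can split a set $T$ of terminals in an undirected network. We prove that deleting at most $k$ vertices yields at most $2^{12k+4|T|}$ different partitions of the surviving terminals, however large the network is. We use this bound to count exactly, for every partition of $T$, the sets of $k$ edges that produce it when their non-terminal vertices are deleted. On hypergraphs of rank $r$, our deterministic algorithm takes time $2^{\mathcal O(rk+|T|)}$ times a polynomial. In particular, it counts the $s$-$t$-edge-induced vertex-cuts of size $k$ in a graph in time $2^{\mathcal O(k)}n^{\mathcal O(1)}$. The linear exponent is optimal under the Exponential Time Hypothesis, and without prescribed terminals the counting problem is #W[1]-hard.

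## 1 Introduction

The connectivity of a network is the number of failures needed to disconnect it. Think of the vertices of a hypergraph as stations and of its edges as communication lines. Broken lines lead to *edge-cuts*, and broken stations lead to *vertex-cuts*. Samer and Szeider [21] added a third kind of failure: a line is misused and thereby destroys the stations attached to it. They called the resulting cuts *edge-induced vertex-cuts*. They proved that finding one of size $k$ is NP-hard in graphs and W[2]-hard in hypergraphs, and they left the parameterized complexity in graphs open.

The size of a minimum cut, however, is only the first piece of information about reliability. If failures occur at random, we need to know *how many* sets of $k$ failures disconnect the network, including sets that are not minimal. If there are several important stations, called terminals, we also need to know *which* of them can still communicate. We call this partition of the terminals the *pattern* of the failures.

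We answer both questions in single-exponential time when the edges have bounded size. Our two main results are the following.

- In an undirected graph, the vertex sets of size at most $k$ produce at most $2^{12k+4|T|}$ patterns on a set $T$ (Theorem 1). For $|T|\ge k\ge1$, their number lies between $(|T|/k)^k$ and $(c|T|/k)^k$ for an absolute constant $c$ (Theorem 2). By comparison, $T$ has $2^{\Theta(|T|\log|T|)}$ partitions.
- In a hypergraph whose edges have at most $r$ vertices, the number of sets of $k$ misused lines that produce each pattern can be computed in time $2^{\mathcal O(rk+|T|)}$ times a polynomial (Theorem 3). For broken lines or broken stations, the same holds without the factor $r$.

Let us compare this with earlier work. Counting minimum $s$-$t$-cuts is #P-complete [19], but fixed-parameter tractable in the size of the cut [3]. Marx, O'Sullivan, and Razgon [17] answered the question of Samer and Szeider by reducing the problem to graphs of bounded treewidth. Their reduction also handles several terminals and can be used for counting. However, the treewidth is exponential in $k$, so the resulting algorithms are doubly exponential. Kenig [12] recently obtained time $2^{\mathcal O(k^2\log k)}$, up to a polynomial factor, for finding a separator with at most $k$ vertices and minimum fractional edge cover. Lean tree decompositions give $2^{\mathcal O(k\log k)}$ for several other cut problems [7].

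Closest in method are the single-exponential algorithms for Minimum Bisection by Kumabe [14] and by Anand, Kipouridis, and Węgrzycki [1], which count over unbreakable decompositions. That problem concerns edge-cuts with two sides. Closest to Theorem 1 are the bounds of Kleinberg [13] and of Feige and Mahdian [8] on the VC-dimension of the sets that small cuts can separate. They limit the number of individual sides rather than the number of partitions.

This difference matters because exact counting has to keep track of whole partitions. Indeed, counting the connected spanning subgraphs of a graph of treewidth $w$ is impossible in time $2^{o(w\log w)}n^{\mathcal O(1)}$ under the Exponential Time Hypothesis [15]. Our results show that this obstacle disappears when the parameter is the number of failures plus the number of terminals. To our knowledge, Theorem 3 is new even for two terminals and broken stations in a graph.

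Section 2 fixes notation, and Section 3 defines patterns and a common model for the three kinds of failures. In Section 4, we bound the number of patterns. Section 5 contains the counting algorithm and the lower bounds. Section 6 gives applications, and Section 7 lists open questions.

## 2 Preliminaries

A *hypergraph* $H=(V,E)$ consists of a finite set $V$ and a set $E$ of non-empty subsets of $V$. Its *rank* is the largest size of an edge. Its *primal graph* joins two vertices if some edge contains both. Its *incidence graph* has vertex set $V\cup E$ and joins every edge to its elements. Graphs are undirected unless stated otherwise.

For a vertex set $A$ in a graph, $N(A)$ is the set of vertices outside $A$ with a neighbor in $A$, and $N[A]=A\cup N(A)$. We identify components with their vertex sets. The *trace* of $A$ on $X$ is $A\cap X$. We use Menger's theorem and the submodular inequality

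$$|N(A\cup B)|+|N(A\cap B)|\le |N(A)|+|N(B)|. \tag{1}$$

For a statement $\varphi$, the bracket $[\varphi]$ is $1$ if $\varphi$ holds and $0$ otherwise. The notation $\mathcal O^*$ suppresses factors polynomial in the input size. The *Exponential Time Hypothesis* (ETH) implies that 3SAT with $n$ variables and $m$ clauses cannot be solved in time $2^{o(n+m)}$ [11].

## 3 Failures and Connectivity Patterns

We begin with the cuts of Samer and Szeider.

**Definition 1 (Edge-Induced Vertex-Cut [21]).** *Let $s\ne t$ be vertices of a hypergraph $H=(V,E)$. A set $C\subseteq E$ is an* $s$-$t$-edge-induced vertex-cut *if deleting $\bigcup C\setminus\{s,t\}$ from the primal graph disconnects $s$ from $t$. It is an* edge-induced vertex-cut *if this holds for some pair $s,t$. Its* size *is $|C|$.*

**Definition 2 (Pattern).** *Let $S$ and $X$ be vertex sets of a graph $G$. The* pattern $\operatorname{pat}_G(S,X)$ *is the family of non-empty traces on $X$ of the components of $G-S$. It is a* $k$-pattern *on $X$ if $|S|\le k$.*

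A pattern is a partition of $X\setminus S$, and we call its members *blocks*.

**Definition 3 (Fault System).** *A* fault system of rank $r\ge1$ *consists of a graph $G$, a set $T$ of terminals, and a finite set $F$ of* faults. *Each fault $f$ has a non-negative integer weight $w_f$ and a possibly empty clique $K_f$ of $G-T$ with $|K_f|\le r$. For $C\subseteq F$, put $K(C)=\bigcup_{f\in C}K_f$ and $w(C)=\prod_{f\in C}w_f$. For a partition $\pi$ of $T$, let*

$$\nu_j(\pi)=\sum_{C\subseteq F,\ |C|=j} w(C)\,[\operatorname{pat}_G(K(C),T)=\pi].$$

*Remark 1.* All three kinds of failures in a hypergraph fit this definition. For misused lines, take the primal graph and $K_e=e\setminus T$ for every edge $e$. For broken stations, take the primal graph and $K_v=\{v\}$ for every $v\notin T$. For broken lines, take the incidence graph and $K_e=\{e\}$. The last two systems have rank $1$. With unit weights and $T=\{s,t\}$, the number $\nu_k(\{\{s\},\{t\}\})$ counts the $s$-$t$-cuts of size $k$ of the respective kind, minimal or not.

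*Example 1.* Consider the cycle $s,a,b,t,c,d$ with the chord $\{a,d\}$. The chord is the only $s$-$t$-edge-induced vertex-cut of size $1$. There are $15$ such cuts of size $2$. Six of them contain the chord, and nine consist of one edge from each of the two $s$-$t$-paths of the cycle.

## 4 The Number of Connectivity Patterns

In this section, we show that the pattern of an unknown set $S$ can be determined by $\mathcal O(|S|+|X|)$ yes-no questions. We first need an auxiliary result. It is the branching procedure for important separators [16,4], phrased in terms of questions.

**Lemma 1.** *Let $P_0$ and $Q_0$ be vertex sets of a graph $G$. Let $A\supseteq P_0$ be an unknown vertex set such that $A\cap Q_0=\emptyset$ and every component of $G[A]$ meets $P_0$. There is a deterministic polynomial-time procedure that, given $G$, $P_0$, and $Q_0$, asks questions of the form "$v\in A$?" and returns sets $P$ and $I$ with the following properties, where $c=|N(I)|$.*

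1. *$P_0\subseteq P\subseteq A\subseteq I$ and $I\cap Q_0=\emptyset$.*
2. *At most $2c$ questions are asked.*
3. *There are $c$ paths from $P$ to $N(A)$ that are pairwise disjoint outside $P$ and lie in $A$ except for their last vertices. In particular, $c\le|N(A)|$.*

*Proof.* Start with $P=P_0$ and $Q=Q_0$. Call $J$ *feasible* if $P\subseteq J\subseteq V(G)\setminus Q$. By (1), the feasible sets that minimize $|N(J)|$ are closed under union. Let $I$ be the largest of them. It can be found by a maximum flow computation from $P$ to a new vertex adjacent to all of $Q$. If $N(I)\subseteq Q$, stop. Otherwise, ask about some $v\in N(I)\setminus Q$, add it to $P$ if $v\in A$ and to $Q$ if $v\notin A$, and repeat.

After a negative answer, $I$ is still feasible and therefore does not change. Let $I'$ be the set obtained after a positive answer. The set $I\cap I'$ was feasible before, so (1) gives $|N(I\cup I')|\le|N(I')|$, and hence $I\subsetneq I'$. Since $I'$ was feasible before as well, the choice of $I$ gives $|N(I')|>|N(I)|$. Thus there are at most $c$ positive answers. A vertex with a negative answer stays in $N(I)$, because $I$ only grows and avoids $Q$. Thus there are at most $c$ negative answers.

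At the end, $P_0\subseteq I$ and $N(I)\cap A=\emptyset$. Since every component of $G[A]$ meets $P_0$, we get $A\subseteq I$.

Suppose the paths in property 3 do not exist. By Menger's theorem, some set $Z$ disjoint from $P$ with $|Z|<c$ meets all paths from $P$ to $N(A)$. The set $J$ of vertices reachable from $P$ in $G-Z$ satisfies $P\subseteq J\subseteq A$ and $N(J)\subseteq Z$. This contradicts the choice of $I$. □

We will apply Lemma 1 to the components of $G-S$ one after another. The difficulty is that a vertex of $S$ may be adjacent to many components, so their neighborhoods can have total size $|S|\cdot|X|$. We overcome this by keeping each application away from the sets $P$ found earlier. Vertices of $S$ that are used repeatedly are then forced into $N(I)$, where we can recognize and delete them.

**Theorem 1.** *For every graph $G$, vertex set $X$, and integer $k\ge0$, there are at most $2^{12k+4|X|}$ different $k$-patterns on $X$. A list of at most this many partitions of subsets of $X$ that contains all of them can be computed in time $\mathcal O^*(2^{12k+4|X|})$.*

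*Proof.* Let $S$ be an unknown vertex set with $|S|\le k$. Attach a new leaf $x'$ to every $x\in X$. Let $X'$ be the set of these leaves, and let $G^+$ be the resulting graph. Every component $A$ of $G-S$ satisfies $N_{G^+}(A)\subseteq S\cup X'$.

*The questions.* First ask for every $x\in X$ whether $x\in S$. Then proceed in rounds, maintaining a set $\Delta\subseteq S\cup X'$ that is initially empty. In round $i$, take the first vertex $t_i\in X\setminus S$ whose block is not yet known, and let $A_i$ be its component in $G-S$. Apply Lemma 1 to $A_i$ in the graph $G_i=G^+-\Delta$, with

$$P_0=\{t_i\},\qquad Q_0=(X'\setminus\Delta)\cup N_{G_i}[P_1\cup\dots\cup P_{i-1}].$$

Here $P_j$ and $I_j$ denote the sets returned in round $j$. The set $Q_0$ avoids $A_i$, since $P_j\subseteq A_j$ and distinct components are not adjacent. Put $Z_i=N_{G_i}(I_i)$ and $c_i=|Z_i|$. Ask for every $v\in Z_i$ whether $v\in N_{G_i}(A_i)$, and add the vertices with a positive answer to $\Delta$.

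This reveals the block $A_i\cap X$. If $x\in A_i\cap X$, then $x'$ was not added to $\Delta$ earlier, and $x\in I_i$ while $x'\notin I_i$. So $x'$ lies in $Z_i$ and is added to $\Delta$ now. Conversely, if $x'$ is added now, then its only neighbor $x$ lies in $A_i$. Altogether, we determine the pattern with at most $|X|+3\sum_i c_i$ questions.

*The number of questions.* For each round $i$, fix $c_i$ paths as in property 3 of Lemma 1. Let $U_i\subseteq S\cup X'$ be the set of their last vertices. Then $|U_i|=c_i$ and $U_i\subseteq I_i\cup Z_i$. Let $\lambda_i(v)$ be the number of rounds $j<i$ with $v\in U_j$. We claim that

$$\sum_{v\in U_i\cap I_i}\lambda_i(v)\le|U_i\cap I_i|. \tag{2}$$

Let $v\in U_i\cap I_i$ and $j<i$ with $v\in U_j$. The path of round $j$ that ends in $v$ lies in $A_j\cup\{v\}$, so it is a path of $G_i$. It starts in $P_j$, which avoids $I_i\cup Z_i$ by the choice of $Q_0$, and it ends in $I_i$. It therefore contains a vertex of $Z_i\cap(A_j\setminus P_j)$.

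Different pairs $(j,v)$ give different vertices, because the components are disjoint and the paths of round $j$ are disjoint outside $P_j$. None of these vertices belongs to $U_i$. Hence the left side of (2) is at most $|Z_i\setminus U_i|=c_i-|U_i\cap Z_i|=|U_i\cap I_i|$, as claimed.

Since $I_i$ avoids $X'$, we have $U_i\cap I_i\subseteq S$. For $v\in S$, let $d_v$ be the number of rounds $i$ with $v\in U_i\cap I_i$. Summing (2) over all rounds gives $\sum_v\binom{d_v}{2}\le\sum_v d_v$, that is, $\sum_v d_v^2\le3\sum_v d_v$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_v d_v\Big)^2\le k\sum_v d_v^2\le3k\sum_v d_v,$$

so $\sum_v d_v\le3k$. Every vertex of $U_i\cap Z_i$ is added to $\Delta$ in round $i$ and never occurs again. Thus $\sum_i|U_i\cap Z_i|\le k+|X|$. It follows that $\sum_i c_i\le4k+|X|$, and at most $12k+4|X|$ questions are asked.

To obtain the list, run the procedure on every string of $12k+4|X|$ answers. Discard a run if it fails to produce a partition of a subset of $X$ within the polynomial time bound of a truthful run. □

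We write $\Pi(G,X,k)$ for this list. For large $X$, Theorem 1 can be sharpened to a bound that is tight in every graph up to a factor $2^{\mathcal O(k)}$.

**Theorem 2.** *Let $X$ be a set of $x$ vertices of a graph $G$, and let $1\le k\le x$. The number of $k$-patterns on $X$ is at least $(x/k)^k$ and at most $(2^{29}x/k)^k$.*

*Proof.* The $\binom xk$ subsets of $X$ of size $k$ have different patterns, which gives the lower bound. For the upper bound, put $p=k/(8x)$. It suffices to describe a random experiment that outputs each $k$-pattern with probability at least $2^{-26k}p^k$.

The experiment maintains a set $\Delta$, initially empty. In each round, fix an inclusion-minimal forest in $G-\Delta$ that contains $X\setminus\Delta$ and connects any two of these vertices that are connected in $G-\Delta$. Call a vertex of the forest a *node* if it lies in $X$ or has degree at least $3$. Call a path of the forest that joins two nodes and has no inner node a *link*. There are at most $2x$ nodes and $2x$ links, and the degrees of the nodes sum to at most $4x$. Now toss a fair coin.

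- On heads, select each node $v$ with probability $\deg(v)/(4x)$, add the selected node to $\Delta$, and start a new round. With the remaining probability, stop without output.
- On tails, mark each node and each link independently with probability $p$. Remove everything marked and all links at marked nodes, and call the remaining components *pieces*. Form $X^*$ by taking one node from every piece that lies in a tree with a mark. Choose a member of $\Pi(G,X^*,k)$ uniformly at random, and merge pieces whose chosen nodes share a block. Output the non-empty traces on $X$ of the resulting sets.

Fix $S$ with $|S|\le k$, and suppose that $\Delta\subseteq S$. If the nodes in $S$ have degree sum at least $k$, then the round adds a new vertex of $S$ to $\Delta$ with probability at least $p$.

Otherwise, consider the event that the coin shows tails and that the marks are exactly the nodes in $S$ and the links with an inner vertex in $S$. There are at most $k-|\Delta|$ such marks, so the event has probability at least $\frac12p^{k-|\Delta|}(1-p)^{4x}\ge2^{-2k}p^{k-|\Delta|}$. Every piece in a tree with a mark is incident with a marked link or with a link at a marked node. Hence $|X^*|\le3k$, and by Theorem 1 we choose $\operatorname{pat}_G(S,X^*)$ with probability at least $2^{-24k}$.

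In that case the output is $\operatorname{pat}_G(S,X)$, because every piece is connected in $G-S$ and different trees lie in different components of $G-\Delta$. Multiplying the probabilities of the rounds gives at least $2^{-26k}p^k$. □

*Remark 2.* Theorem 1 fails for reachability in directed graphs. Take $k$ sinks and $k$ disjoint directed paths, each consisting of a source and $k$ further vertices. Add an arc from the $j$-th further vertex of every path to the $j$-th sink. Deleting one further vertex from each path produces $k^k$ different reachability relations between sources and sinks.

## 5 The Complexity of Counting Cuts

We now turn to our second main result. Table 1 collects its consequences and the lower bounds of Section 5.1.

**Theorem 3.** *Given a fault system of rank $r$ with terminal set $T$ and an integer $k\ge1$, all non-zero numbers $\nu_j(\pi)$ with $j\le k$ can be computed deterministically in time $\mathcal O^*(2^{\mathcal O(rk+|T|)})$.*

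| Counting cuts of size $k$ | Hypergraphs of rank $r\ge2$ | Graphs |
|---|:---:|:---:|
| *s-t-Edge-Cuts* | $2^{\mathcal O(k)}$ | $2^{\mathcal O(k)}$ |
| *s-t-Vertex-Cuts* | $2^{\mathcal O(k)}$ | $2^{\mathcal O(k)}$ |
| *s-t-Edge-Induced Vertex-Cuts* | $2^{\mathcal O(rk)}$ | $2^{\mathcal O(k)}$; not $2^{o(k)}$ under ETH |
| *Edge-Induced Vertex-Cuts* | #W[1]-hard | #W[1]-hard |

**Table 1.** Complexity of counting, with polynomial factors omitted

The proof has three steps. We decompose the graph, we express the occurrence of a pattern in terms of the patterns in the parts, and we sum this expression over all sets of faults.

Put $\ell=\max(rk,|T|)$ and $a=5\ell$. A *task* is a pair $(D,X)$ of disjoint vertex sets with $D\ne\emptyset$, $N(D)\subseteq X$, and $|X|\le a$. Its graph is $G_D=G[D\cup X]$, and neighborhoods within a task are taken in this graph. The initial task is $(V(G)\setminus T,T)$; the case $V(G)=T$ is trivial.

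We split tasks recursively, as in the treewidth algorithm of Robertson and Seymour [20]. The set $Y$ at which we split may be large, but we will only need to inspect small parts of it. The exchange step in the next proof comes from the theory of lean tree decompositions [2,7].

**Lemma 2.** *For every task $(D,X)$, one can compute in time $\mathcal O^*(2^{\mathcal O(\ell)})$ a set $Y$ with $X\subsetneq Y\subseteq D\cup X$ and a family $\mathcal W$ of $2^{\mathcal O(\ell)}$ subsets of $Y$, each of size at most $2a$, with the following properties.*

1. *Every component of $G_D-Y$ has at most $a$ neighbors.*
2. *Let $\pi$ be a partition of a subset of $X$ with a largest block $L$, and let $S\subseteq D\cup X$ with $|S|\le\ell$. Suppose that every block of $\pi$ other than $L$ is the trace on $X$ of a component of $G_D-S$. Then the union $A^*$ of these components satisfies $N[A^*]\cap Y\subseteq W$ for some $W\in\mathcal W$.*

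*Proof.* Call a set $A\subseteq D\cup X$ *light* if $|N(A)|\le\ell$, $|A\cap X|<4\ell$, and every component of $G[A]$ meets $X$. Run the procedure of Lemma 1 in $G_D$ for every $P_0\subseteq X$, with $Q_0=X\setminus P_0$, and for every string of $2\ell$ answers. Keep the returned sets $I$ with $|N(I)|\le\ell$ and $|I\cap X|<4\ell$. This gives a family $\mathcal I$ of at most $2^{a+2\ell}$ sets such that every light set is contained in a member of $\mathcal I$.

Let $X^+$ consist of $X$ and one vertex of $D$. For $I\in\mathcal I$, the set $N(I)\cup(I\cap X^+)$ has at most $a$ vertices and meets every path from $N[I]$ to $X^+$.

Start with $Y=D\cup X$, which contains $X^+$ and has property 1. Suppose that $M=N[I]\cap Y$ has more than $a$ vertices for some $I\in\mathcal I$. Compute a smallest set $Z$ that meets all paths from $M$ to $X^+$; it may intersect $M$ and $X^+$. Then $|Z|\le a$. By Menger's theorem, there are $|Z|$ disjoint paths from $M$ to $X^+$, each with exactly one vertex in $Z$. Let $J$ be the set of vertices reachable from $M\setminus Z$ in $G_D-Z$, and put

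$$Y'=(Y\setminus J)\cup Z.$$

We have $X^+\subseteq Y'$ because $J\cap X^+=\emptyset$. We have $|Y'|<|Y|$ because $M\subseteq J\cup Z$ and $|Z|<|M|$.

Let us check property 1 for a component $D'$ of $G_D-Y'$. If $D'$ meets $J$, then $D'\subseteq J$ and $N(D')\subseteq Z$. Otherwise, $D'$ lies in a component $D''$ of $G_D-Y$, and

$$N(D')\subseteq(N(D'')\setminus J)\cup(Z\cap D'').$$

For $z\in Z\cap D''$, the path through $z$ starts in $Y$. It therefore visits $N(D'')$ before $z$, at a vertex of $J$. Since the paths are disjoint, $|Z\cap D''|\le|N(D'')\cap J|$. Hence $|N(D')|\le|N(D'')|\le a$.

Replace $Y$ by $Y'$ and repeat. After at most $|D|$ steps, $|N[I]\cap Y|\le a$ holds for all $I\in\mathcal I$. Let $\mathcal W$ consist of the sets $(N[I]\cup N[I'])\cap Y$ with $I,I'\in\mathcal I$.

For property 2, it suffices to write $A^*$ as a union of two light sets. If $|L|>\ell$, then $|A^*\cap X|<4\ell$ and $A^*$ itself is light. Otherwise, every component in $A^*$ has at most $\ell$ vertices in $X$. Distribute these components greedily into two groups whose numbers of vertices in $X$ differ by at most $\ell$. Each group has at most $3\ell$ vertices in $X$ and all its neighbors in $S$, so it is light. □

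Let $D_1,\dots,D_m$ be the components of $G_D-Y$, and put $X_i=N(D_i)\subseteq Y$. The tasks $(D_i,X_i)$ are the *children* of $(D,X)$; possibly $m=0$. The sets $Y\setminus X$ of different tasks are non-empty and disjoint, so the recursion creates at most $|V(G)|$ tasks. We write $\Pi_D=\Pi(G_D,X,\ell)$.

For every task and every $\pi\in\Pi_D$, we now define an integer-valued function $g_{D,\pi}$ on the subsets of $D$. It will indicate whether the pattern $\pi$ occurs. Assume that the functions of the children are defined.

If $\pi$ has no blocks, put $g_{D,\pi}=1$. Otherwise, fix a largest block $L$ and put $\pi^-=\pi\setminus\{L\}$. A *frame* for $\pi$ is a triple $(A,Q,R)$ of subsets of a common member of $\mathcal W$ such that

$$A\cap Q=\emptyset,\qquad A\cap X=\bigcup\pi^-,\qquad Q\cap\bigcup\pi=\emptyset,\qquad N(A)\cap Y\subseteq R\subseteq Q.$$

There are $2^{\mathcal O(\ell)}$ frames. The set $A$ stands for the trace on $Y$ of the components belonging to $\pi^-$, and $Q$ stands for their neighbors in $Y$. The set $R$ serves for inclusion-exclusion.

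Fix a frame, and consider a sequence $(\pi_1,\dots,\pi_m)$ with $\pi_i\in\Pi_{D_i}$. Let $\alpha_0$ be the partition of $A$ into the components of $G[A]$. Obtain $\alpha_i$ from $\alpha_{i-1}$ by repeatedly merging blocks that meet a common block of $\pi_i$. The sequence is *admissible* if the following conditions hold.

- (a) For all $i$, we have $\bigcup\pi_i=X_i\setminus R$, and every block of $\pi_i$ is contained in $A$ or disjoint from $A$.
- (b) For all $i\ge1$, we have $\alpha_i\in\Pi(G[A\cup D_1\cup\dots\cup D_i],A,\ell)$.
- (c) Every block of $\alpha_m$ meets $X$, and the traces of these blocks on $X$ are exactly the blocks of $\pi^-$.

For $S\subseteq D$, define

$$h_\pi(S)=\sum_{(A,Q,R)}(-1)^{|Q\setminus R|}\,[(A\setminus X)\cap S=\emptyset]\,[Q\setminus X\subseteq S]\sum_{(\pi_1,\dots,\pi_m)}\ \prod_{i=1}^m g_{D_i,\pi_i}(S\cap D_i), \tag{3}$$

where the sums range over all frames and their admissible sequences. Finally, put

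$$g_{D,\pi}=h_\pi-\sum_{\pi'}g_{D,\pi'}, \tag{4}$$

where $\pi'$ ranges over the members of $\Pi_D$ that arise from $\pi$ by splitting $L$ into two or more blocks. These have more blocks than $\pi$, so the definition is not circular. Subtracting the disconnected cases is a classical device in reliability calculations [10]. Here it saves us from inspecting the component of $L$, which may contain almost all of $Y$.

**Lemma 3.** *Let $(D,X)$ be a task of the recursion and $\pi\in\Pi_D$. For every $S\subseteq D\cup X$ with $|S|\le\ell$ and $X\setminus S=\bigcup\pi$, we have*

$$g_{D,\pi}(S\cap D)=[\operatorname{pat}_{G_D}(S,X)=\pi].$$

*Proof.* By induction, we may assume the lemma for the children. The case without blocks is trivial. For the other $\pi$, we show that

$$h_\pi(S\cap D)=[\pi^-\subseteq\operatorname{pat}_{G_D}(S,X)]. \tag{5}$$

Since $\Pi_D$ contains $\operatorname{pat}_{G_D}(S,X)$, the lemma then follows from (4) by downward induction on the number of blocks.

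As $X\setminus S=\bigcup\pi$, the two brackets in (3) say that $A\cap S=\emptyset$ and $Q\subseteq S$. Consider a frame with these properties. Let $\hat A$ be the union of the components of $G[A\cup D_1\cup\dots\cup D_m]-S$ that meet $A$, and put $Q(A)=N(\hat A)\cap Y$. Note that

$$\hat A\cap Y=A,\qquad N(A)\cap Y\subseteq Q(A),\qquad N(\hat A)\subseteq Q(A)\cup(S\setminus Y).$$

Say that $A$ *fits* if its partition by the components of $G[\hat A]$ satisfies (c) in place of $\alpha_m$.

*The inner sum.* Put $S_i=(R\cap X_i)\cup(S\cap D_i)$. This is a subset of $S$, so the induction hypothesis applies to it. Among the sequences with $\bigcup\pi_i=X_i\setminus R$, the product in (3) is therefore $1$ for the sequence $\pi_i=\operatorname{pat}_{G_{D_i}}(S_i,X_i)$ and $0$ for all others.

This sequence satisfies (a) if and only if $Q(A)\subseteq R$. If $Q(A)\subseteq R$, then $G_{D_i}-S_i$ contains no vertex of $N(\hat A)$. So each of its components that meets $A$ lies in $\hat A$, and (a) holds. Conversely, let $y\in Q(A)\setminus R$. Since $N(A)\cap Y\subseteq R$, the vertex $y$ has a neighbor in $\hat A\cap D_i$ for some $i$. Then a path through $D_i\setminus S$ joins $y$ to $A\cap X_i$. The block of $\pi_i$ containing $y$ violates (a).

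Suppose that (a) holds. Then the components of $G_{D_i}-S_i$ that meet $A$ are exactly the components of $G[(A\cap X_i)\cup D_i]-S$ that meet $A$. No edges run between different sets $D_i$. Hence $\alpha_i$ is the partition of $A$ by the components of $G[A\cup D_1\cup\dots\cup D_i]-S$. So (b) holds by Theorem 1, and (c) holds if and only if $A$ fits. The inner sum in (3) thus equals $[Q(A)\subseteq R]\,[A\text{ fits}]$.

*The outer sum.* For fixed $A$ and $Q$, the sum of $(-1)^{|Q\setminus R|}$ over all $R$ with $Q(A)\subseteq R\subseteq Q$ is $[Q=Q(A)]$. Consequently, $h_\pi(S\cap D)$ is the number of sets $A\subseteq Y\setminus S$ such that $A$ fits, $Q(A)\subseteq S$, and $A\cup Q(A)$ lies in a member of $\mathcal W$.

For such a set we have $N(\hat A)\subseteq S$. So the components of $G[\hat A]$ are components of $G_D-S$, and their traces on $X$ are the blocks of $\pi^-$. This shows that $\pi^-\subseteq\operatorname{pat}_{G_D}(S,X)$, and it determines $A$ uniquely.

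Conversely, suppose that $\pi^-\subseteq\operatorname{pat}_{G_D}(S,X)$, and let $A^*$ be the union of the corresponding components. The set $A=A^*\cap Y$ satisfies $\hat A=A^*$. Hence it fits and $Q(A)\subseteq S$. By Lemma 2, the set $A\cup Q(A)=N[A^*]\cap Y$ lies in a member of $\mathcal W$. This proves (5). □

It remains to sum over the sets of faults. This is the only place where we use that the sets $K_f$ are cliques.

*Proof of Theorem 3.* We compute in the ring $\mathbb Z[z]/(z^{k+1})$, in which $1+w_fz$ is invertible. Put $p_f=w_fz/(1+w_fz)$. For an integer-valued function $\varphi$ on the subsets of $F$, define the formal expectation

$$\mathbb E(\varphi)=\sum_{C\subseteq F}\varphi(C)\prod_{f\in C}p_f\prod_{f\notin C}(1-p_f).$$

It is linear, and it is multiplicative on functions that depend on disjoint sets of faults. Moreover,

$$\mathbb E(\varphi)\prod_{f\in F}(1+w_fz)=\sum_{|C|\le k}\varphi(C)\,w(C)\,z^{|C|}. \tag{6}$$

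For a task $(D,X)$, let $F_D$ be the set of faults $f$ with $K_f\cap D\ne\emptyset$. For all $\pi\in\Pi_D$ and $P\subseteq X$, we compute

$$\tau_D(\pi,P)=\mathbb E\Big(g_{D,\pi}(K(C)\cap D)\,[K(C\cap F_D)\cap P=\emptyset]\Big).$$

This suffices. If $|C|\le k$, then $|K(C)|\le\ell$ and $K(C)\cap T=\emptyset$. By Lemma 3 and (6), the value $\tau_D(\pi,\emptyset)$ of the initial task therefore yields $\sum_{j\le k}\nu_j(\pi)z^j$ for every partition $\pi$ of $T$ in $\Pi_D$. For all other partitions of $T$, these numbers are zero.

Suppose that the values of the children are known. If $\pi$ has no blocks, then $\tau_D(\pi,P)$ is the product of $1-p_f$ over all $f\in F_D$ with $K_f\cap P\ne\emptyset$. Otherwise, by (4) and linearity, it is enough to compute the expectation with $h_\pi$ in place of $g_{D,\pi}$. In (3), substitute

$$[Q\setminus X\subseteq S]=\sum_{Z\subseteq Q\setminus X}(-1)^{|Z|}\,[Z\cap S=\emptyset].$$

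Fix a frame and a set $Z$, and put $M=P\cup(A\setminus X)\cup Z\subseteq Y$. Since $(A\setminus X)\cup Z\subseteq D$, the brackets combine to the single condition $K(C\cap F_D)\cap M=\emptyset$.

A clique that meets $D_i$ lies in $D_i\cup X_i$. Hence the sets $F_{D_1},\dots,F_{D_m}$ are pairwise disjoint. Let $F_0$ be the rest of $F_D$. By multiplicativity, the frame and the set $Z$ contribute

$$(-1)^{|Q\setminus R|+|Z|}\prod_{\substack{f\in F_0\\K_f\cap M\ne\emptyset}}(1-p_f)\ \sum_{(\pi_1,\dots,\pi_m)}\ \prod_{i=1}^m\tau_{D_i}(\pi_i,M\cap X_i).$$

We evaluate the sum over the admissible sequences by dynamic programming over $i=0,\dots,m$. For each value of $\alpha_i$, we store the sum of the products over all prefixes $(\pi_1,\dots,\pi_i)$ that satisfy (a) and (b) and lead to $\alpha_i$. At the end, we add the entries that satisfy (c). Since $|A|\le2a$ and $|X_i|\le a$, Theorem 1 bounds both the number of entries and the number of choices for $\pi_i$ by $2^{\mathcal O(\ell)}$.

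There are at most $|V(G)|$ tasks, each with $2^{\mathcal O(\ell)}$ choices of $\pi$, $P$, a frame, and $Z$. So we perform $\mathcal O^*(2^{\mathcal O(\ell)})$ ring operations. Every $\nu_j(\pi)$ lies between $0$ and $b=\prod_f(1+w_f)$, so we may reduce all coefficients modulo $b+1$. Each operation then takes time polynomial in $k$ and the input size. □

### 5.1 Lower Bounds

The exponent in Theorem 3 cannot be made sublinear in $k$ under ETH. Samer and Szeider [21, Theorem 3] transform a 3SAT formula with $n$ variables and $m$ clauses, in polynomial time, into a graph that has an $s$-$t$-edge-induced vertex-cut of size at most $n+2m$ if and only if the formula is satisfiable. Time $\mathcal O^*(2^{o(k)})$ would thus contradict ETH already for $r=|T|=2$. The rank cannot be dropped from the parameter unless FPT = W[2], since the decision problem in hypergraphs is W[2]-hard for the parameter $k$ [21, Theorem 5].

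We now show that prescribing the terminals is essential as well. This is specific to counting, since the decision problem can be solved by trying all pairs $s,t$.

**Theorem 4.** *Counting the edge-induced vertex-cuts of size $k$ in a graph is #W[1]-hard for the parameter $k$ under Turing fpt-reductions.*

*Proof.* We reduce from counting the independent sets of size $k$ in a graph $G_0=(V_0,E_0)$, which is #W[1]-hard [9]. Put $h=|V_0|+2k+1$. The graph $G$ consists of a clique $K$ on $h$ new vertices, the vertices of $V_0$, and a new vertex $y_e$ for every $e\in E_0$. Join each $y_e$ to the two ends of $e$. Join each $v\in V_0$ to $h-\deg_{G_0}(v)$ vertices of $K$. Then $V_0$ is independent in $G$, and each of its vertices has degree $h$ and more than $2k$ neighbors in $K$.

Let $C$ be a set of $j\le k$ edges of $G$. After deleting any subset of $\bigcup C$, the remaining vertices of $K\cup V_0$ are connected, and some vertex of $K$ is among them. Hence $C$ is an edge-induced vertex-cut if and only if it cuts off some $y_e$, that is, if and only if $\bigcup C\cap V_0$ is not independent in $G_0$.

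For a set $U\subseteq V_0$ of size $i\le j$, the number of sets $C$ of $j$ edges with $\bigcup C\cap V_0=U$ is

$$b_{ij}=\sum_{q=0}^i(-1)^{i-q}\binom iq\binom{\binom h2+qh}{j},$$

and $b_{jj}=h^j\ne0$. Let $\iota_i$ be the number of independent sets of size $i$ in $G_0$. Then exactly $\sum_{i\le j}b_{ij}\iota_i$ sets of $j$ edges are not edge-induced vertex-cuts. The numbers of cuts of sizes $1,\dots,k$ therefore determine $\iota_1,\dots,\iota_k$ one after another. □

## 6 Applications of Connectivity Patterns

We first return to network reliability. Suppose that each of the $m$ lines of a network is misused independently with probability $p$. With unit weights, the terminals are split according to $\pi$ with probability

$$\sum_{j=0}^m\nu_j(\pi)\,p^j(1-p)^{m-j}.$$

The terms with $j>k$ do not affect the coefficients of $p^0,\dots,p^k$. Theorem 3 therefore gives the following.

**Corollary 1.** *For a hypergraph of rank $r$, a partition $\pi$ of a terminal set $T$, and $k\ge1$, the coefficients of $p^0,\dots,p^k$ in this polynomial can be computed in time $\mathcal O^*(2^{\mathcal O(rk+|T|)})$. For broken lines or broken non-terminal stations, the time is $\mathcal O^*(2^{\mathcal O(k+|T|)})$.*

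In particular, the first $\mathcal O(\log n)$ coefficients of the classical two-terminal unreliability polynomial of any $n$-vertex graph can be computed exactly in polynomial time. No assumption on degrees or treewidth is needed.

Our second application concerns attacks that have to disconnect some pairs of terminals and preserve others. For vertex-cuts, this is the Multicut-Uncut problem of [17]. When the whole pattern is prescribed, randomized contractions solve it in time $\mathcal O^*(2^{\mathcal O(k^2\log k)})$ for any number of terminals [5]. For $\mathcal O(k)$ terminals, we obtain single-exponential time.

**Corollary 2.** *Let a fault system of rank $r$ be given, together with pairs of terminals to be disconnected and pairs to remain connected. In time $\mathcal O^*(2^{\mathcal O(rk+|T|)})$, one can count the sets of at most $k$ faults that meet these requirements and find one if it exists.*

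*Proof.* Use unit weights and add the numbers $\nu_j(\pi)$ over all suitable $\pi$. To find a solution, decide the faults one by one, keeping the count positive. To exclude a fault $f$, remove it from $F$. To include it, also delete $K_f$ from the graph and from the other cliques, and decrease $k$ by one. □

Finally, consider an undirected switching network with $q$ inputs and $q$ outputs that is configured by switching off at most $k$ vertices. Suppose that every perfect matching between inputs and outputs occurs as a pattern. Theorem 1 gives $q!\le2^{12k+8q}$, so $k=\Omega(q\log q)$. Counting configurations alone would suggest that a larger network could manage with a smaller $k$. Our bound holds for networks of every size.

## 7 Conclusion

We proved that $k$ vertex failures split a terminal set $T$ of an undirected graph in only $2^{\mathcal O(k+|T|)}$ ways. From this bound we derived an exact counting algorithm for edge-cuts, vertex-cuts, and edge-induced vertex-cuts with any prescribed pattern. For bounded rank, it is single-exponential in the number of failures and terminals.

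We made no attempt to optimize the constants, and the best exponent in Theorem 1 remains open. It would also be interesting to know whether the polynomial factor in Theorem 3 can be made nearly linear. Finally, the Vertex Multicut algorithm of Marx and Razgon [18] guesses a partition of $\mathcal O(k)$ vertices, and Theorem 1 reduces this guess to $2^{\mathcal O(k)}$ cases. We do not address whether the remaining steps of that algorithm, or of the faster one in [6], can be made single-exponential as well.

## References

1. A. Anand, E. Kipouridis, and K. Węgrzycki. Counting over unbreakable decompositions: A single-exponential parameterized algorithm for Minimum Bisection. arXiv:2611.08202, 2026.
2. P. Bellenbaum and R. Diestel. Two short proofs concerning tree-decompositions. *Combinatorics, Probability and Computing* 11, 2002.
3. P. Bergé, B. Mouscadet, A. Rimmel, and J. Tomasik. Fixed-parameter tractability of counting small minimum $(S,T)$-cuts. arXiv:1907.02353, 2019.
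4. J. Chen, Y. Liu, and S. Lu. An improved parameterized algorithm for the minimum node multiway cut problem. *Algorithmica* 55, 2009.
5. R. Chitnis, M. Cygan, M. Hajiaghayi, M. Pilipczuk, and M. Pilipczuk. Designing FPT algorithms for cut problems using randomized contractions. *SIAM Journal on Computing* 45, 2016.
6. H. Chu, Y. Liu, D. Lokshtanov, J. Peng, K. Tian, and M. Xiao. Faster parameterized Vertex Multicut. arXiv:2602.13981, 2026.
7. M. Cygan, P. Komosa, D. Lokshtanov, M. Pilipczuk, M. Pilipczuk, S. Saurabh, and M. Wahlström. Randomized contractions meet lean decompositions. *ACM Transactions on Algorithms* 17, 2021.
8. U. Feige and M. Mahdian. Finding small balanced separators. In *Proc. STOC*, 2006.
9. J. Flum and M. Grohe. The parameterized complexity of counting problems. *SIAM Journal on Computing* 33, 2004.
10. E. N. Gilbert. Random graphs. *Annals of Mathematical Statistics* 30, 1959.
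11. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.
12. B. Kenig. Exact minimum fractional-cover separator in FPT time. arXiv:2612.20689, 2026.
13. J. Kleinberg. Detecting a network failure. In *Proc. FOCS*, 2000.
14. S. Kumabe. Single-exponential FPT algorithms for Minimum Bisection and Matching Cut via a new unbreakable decomposition. arXiv:2611.05982, 2026.
15. I. Mannens and J. Nederlof. A fine-grained classification of the complexity of evaluating the Tutte polynomial on integer points parameterized by treewidth and cutwidth. In *Proc. ESA*, 2023.
16. D. Marx. Parameterized graph separation problems. *Theoretical Computer Science* 351, 2006.
17. D. Marx, B. O'Sullivan, and I. Razgon. Finding small separators in linear time via treewidth reduction. *ACM Transactions on Algorithms* 9, 2013.
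18. D. Marx and I. Razgon. Fixed-parameter tractability of multicut parameterized by the size of the cutset. *SIAM Journal on Computing* 43, 2014.
19. J. S. Provan and M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM Journal on Computing* 12, 1983.
20. N. Robertson and P. D. Seymour. Graph minors XIII: The disjoint paths problem. *Journal of Combinatorial Theory, Series B* 63, 1995.
21. M. Samer and S. Szeider. Complexity and applications of edge-induced vertex-cuts. arXiv:cs/0607109, 2006.
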